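# A Cube Law for Branched Rollouts: The Token Cost of Short Random-Walk Traces When Only Expert Anchors Are Verifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

BREAD (Zhang et al., 2025) trains a weak student by starting its rollouts from anchors on an expert trace. In its random walk model, $T$ anchors let the student cover distance $K$ with a trace of length $O(K^2/T)$. We determine the cost of doing better when the learner can recognize the anchors but cannot observe its progress between them, which is all the information that the proof of that guarantee uses. For every placement of the anchors, every adaptive algorithm needs $\tilde\Omega(\kappa^3K^2/T)$ tokens to find a trace that is $\kappa\ge1$ times shorter. Monte Carlo search from the student's own prefixes matches this bound up to logarithmic factors, provided that the anchors are $O(K/T)$ apart, the target length is at least $8K$, and training rollouts may have length $(K/T)^2$. Algorithms that branch only at anchors need $e^{\Omega(\kappa)}$ tokens. In this model, therefore, BREAD's token count is optimal up to logarithms, and its trace length can be improved only at a cubic price.

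## 1 Introduction

Reinforcement learning makes little progress on a reasoning problem that the model almost never solves. A common remedy is to start rollouts from intermediate points of an expert solution. Zhang et al. [1] develop this idea into the BREAD algorithm and analyze it on a navigation task. The student is a symmetric random walk that must travel from $0$ to $K$, and the expert covers the same distance in $T$ jumps that the student cannot imitate. Unaided sampling yields traces of length about $K^2$. Stitching rollouts between consecutive expert states, called *anchors*, yields length $O(K^2/T)$ from $\tilde O(K^2/T)$ generated tokens.

The shortest trace has length $K$, so there is room to improve. A learner could branch from its own partial solutions, evaluate them by further rollouts, and keep the promising ones. We ask how much such methods can gain, and at what cost.

The answer depends on what the learner sees. If it can read its position, it resamples each step until the step goes right, and finishes in $O(K)$ tokens. The analysis in [1] needs much less: it only checks whether a rollout has reached an anchor. We study this level of information. It describes a verifier that recognizes the lemmas of a reference proof but cannot say how close an unfinished argument is to the next one.

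**Contributions.** Let $L$ be the target trace length, and let $\kappa=K^2/(TL)$ be the factor by which it improves on $K^2/T$.

- **A lower bound for all learners.** With anchor-only feedback, every learner needs $\tilde\Omega\big((1+\kappa)^3K^2/T\big)$ tokens. This holds for arbitrary anchors, arbitrary adaptive branching and unlimited rollout length (Theorem 1).
- **A matching algorithm.** Blockwise Monte Carlo search attains this bound up to logarithms when the gaps are $O(K/T)$, $L\ge 8K$, and rollouts of length $(K/T)^2$ are allowed (Theorem 2).
- **Two exponential barriers.** The cost is exponential in $\kappa$ for learners that branch only at anchors. For all learners, it is exponential in $(K/T)^2/M$ when rollouts are capped at length $M$ (Lemma 1).

Section 2 gives the model and the results, Section 3 reviews earlier work, and Section 4 discusses scope. All proofs are in the appendix.

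## 2 Branching Between Expert Anchors

**Setting and assumptions.** Fix $K\ge2$ and known integer anchors $0=x_0<x_1<\dots<x_T=K$. Write $g_i=x_{i+1}-x_i$ for the gaps and $m=K/T$ for their mean. Fix a target length $L\ge K$ and a rollout cap $M\in[L,\infty]$. The convention in [1] is $M=L$.

The learner grows a forest that initially has one root at each anchor. Each node $v$ has a position $X_v$. A *query* costs one token and works as follows.

1. The learner chooses any existing node of depth less than $M$.
2. That node receives a new child. The child's position differs from its parent's by a fresh uniform sign in $\{-1,+1\}$.
3. The learner is told which anchor the child is at. If it is at none, the answer is $\bot$.

A *trace* is a sequence of downward paths in the forest, each beginning and ending at anchor positions. The first begins at $0$, the last ends at $K$, and each begins at the position where the previous one ended.

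> **Navigation with hidden progress.** Produce a trace with at most $L$ edges.

Let $Q^*$ be the smallest number of queries with which some randomized learner succeeds with probability at least $1/2$. Computation and reuse of stored prefixes are free. Logarithms are natural, $C$ denotes an absolute constant that may change between uses, and tildes hide powers of $\log K$.

The procedure analyzed in the proof of [1, Theorem 1] is such a learner. It runs rollouts of length $L/T$ from each anchor until one reaches the next anchor.

The model also has a token-level reading. Give every token string that follows an anchor an independent hidden sign, and let progress be the sum of the signs of its prefixes. Any method whose only information about these signs comes from the anchor verifier is a learner in our sense, with one query per distinct prefix generated. In that environment our lower bounds cover tree search, particle methods, and policy gradient with any policy class.

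### 2.1 Theoretical Insights: Where the Cube Comes From

This subsection is informal.

**The cost of steering.** A block of $s^2$ steps moves the walk by about $s$. Keeping only the blocks that move right gives speed $1/s$, so the target length calls for $s\approx L/K=m/\kappa$. A rollout needs about $m^2$ tokens to reach an anchor, and its outcome locates its starting node to within about $m$. Resolving a displacement of $s$ therefore takes $\kappa^2$ rollouts. Each of the $T$ gaps contains $\kappa$ blocks, for a total of $Tm^2\kappa^3$ tokens.

**Why a lower bound is harder.** A learner need not use independent rollouts. It can share prefixes, branch cheaply just above an observed anchor hit, and use earlier information to make later rollouts reach an anchor sooner. The proof must show that these devices give no polynomial saving.

To do so, we run the learner on a *ghost walk* that ignores the signs in one block and later merges with the true walk. Merging requires a small bias. We place a bias proportional to $t^{-1/2}$ on the $t$-th edge of each new branch. Over $t$ edges this accumulates like $\sqrt t$, as does the distance an unguided branch can travel, while the squared bias sums only to a logarithm. The bias is charged only to long branches, of which the learner can afford few.

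### 2.2 Formal Guarantees under the Random Walk Model

We first record two ways to fail. Say that a learner *branches only at anchors* if every node not at an anchor position receives at most one child.

**Lemma 1 (Exponential barriers).** *For any placement of the anchors:*

*(a) A learner that branches only at anchors and makes at most $Q$ queries succeeds with probability at most $Qe^{-\kappa/2}$.*

*(b) For unrestricted learners, $Q^*\ge\max\{K,\ \tfrac12 e^{m^2/(36M)}\}$.*

By (a), polynomially many rollouts from the anchors can shorten the $K^2/T$ trace by at most a logarithmic factor. Our main result bounds what any other strategy can achieve.

**Theorem 1 (Cubic lower bound).** *For every placement of the anchors, every $L\ge K$ and every $M\in[L,\infty]$, navigation with hidden progress has*

$$Q^*\ \ge\ \frac{K^2}{T}\cdot\frac{(1+\kappa)^3}{C\log^{13}K}.$$

The following algorithm attains this rate.

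**Algorithm: blockwise search between anchors.** Treat each gap separately. For gap $i$, put

$$g=g_i,\qquad s=\min\{\lfloor L/(8K)\rfloor,\ g\},\qquad D=\min\{\lfloor M/2\rfloor,\ g^2\},\qquad \Lambda=\lceil20\log K\rceil .$$

Let $F(z)$ be the probability that a symmetric walk from $0$ reaches $z$ within $D$ steps. Set $\mu=(2D)^{-1/2}e^{-g^2/D}$ and $N=\lceil512\Lambda/(\mu s)^2\rceil$. Start with $u$ equal to the root at $x_i$, with estimated remaining distance $\hat z(u)=g$, and repeat:

- **Propose.** Grow a path of $s^2$ steps from $u$, ending at $v$. If it visits $x_{i+1}$, record the path from the root to that visit and finish this gap.
- **Evaluate.** Otherwise, run $N$ rollouts of length $D$ from $v$. Let $\hat z(v)$ be the $z\in\{1,\dots,g\}$ for which $F(z)$ is closest to the fraction of rollouts that visit $x_{i+1}$.
- **Select.** If $\hat z(v)\le\hat z(u)-3s/8$, replace $u$ by $v$. Otherwise reject $v$. Give up after $11\Lambda$ consecutive rejections.

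The output is the concatenation of the recorded paths.

**Theorem 2 (Matching upper bound).** *Suppose that $g_i\le cK/T$ for all $i$ and that $M\ge L\ge8K$. Blockwise search succeeds with probability at least $1-1/K$ and uses at most*

$$Cc^4\cdot\frac{K^2}{T}\,(1+\kappa)^3\,e^{6c^2m^2/M}\log^2K$$

*queries. Hence, for fixed $c$ and $M\ge m^2$, we have $Q^*=\tilde\Theta\big((1+\kappa)^3K^2/T\big)$.*

For fixed $c$ and $M=L\ge8K$, the three results give the following picture.

| Target length | Optimal number of tokens |
|---|---|
| $L\ge K^2/T$ | $\tilde\Theta(K^2/T)$ |
| $K^2/T^2\le L\le K^2/T$ | $\tilde\Theta\big(K^8/(T^4L^3)\big)$ |
| $L\le K^2/(T^2\log K)$ | $\exp\big(\Theta(K^2/(T^2L))\big)$ |

The guarantee of [1] sits at the corner between the first two rows. Accepting a longer trace saves at most logarithmic factors, and asking for a shorter one incurs the cubic cost.

The results also quantify the value of a more detailed expert. If rollouts of length $m^2$ are allowed, a trace of length $8K$ costs $\tilde\Theta(K^5/T^4)$ tokens. The cost falls with the fourth power of the number of expert steps.

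Finally, the case $T=1$ concerns learning without an expert, and there our algorithm uses only the outcome reward. With $M=K^2$ and $8K\le L\le K^2$, the optimal cost is $\tilde\Theta(K^8/L^3)$. On this task, plain Monte Carlo evaluation of blocks is optimal among all tree searches, up to logarithms.

## 3 Related Work

**Expert prefixes and milestones.** The closest work is [1], from which we take the task, the random walk student and the stitching of rollouts. Its positive result requires $L\ge5c^2K^2/T$, and its negative result concerns rollouts that do not use anchors. Starting episodes from demonstration states goes back at least to Salimans and Chen [2]. Liu et al. [3] prove an exponential benefit of hints in a search-tree model. Fu et al. [4] reward the attainment of points extracted from a reference solution, which resembles our feedback model, and prove an exponential gain in gradient signal-to-noise ratio. Rajaraman et al. [5] use a curriculum to reduce coverage requirements from whole traces to short blocks. These works establish benefits of decomposing a task. We know of no earlier matching bounds for the trade-off between tokens and trace length when progress between milestones is hidden.

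**Value-guided search.** Estimating the value of a prefix by rollouts is standard [6, 7], as is selecting among sampled blocks [8]. Our algorithm combines these two ideas; what is new is its analysis and its optimality. Rohatgi et al. [9] and Zhu and Lu [10] analyze generation guided by a given approximate value function, and [10] proves exponential lower bounds in terms of its Bellman error. Here no value function is supplied, and the exponent three includes the cost of acquiring value information.

**Probabilistic tools.** Aldous [11] and Pemantle [12] study the search for an extreme path in a branching random walk whose increments are revealed when queried. In our problem they stay hidden. The ghost walk adapts coupling by change of measure [13] to an adaptively grown tree. Deferred sampling and the comparison of two runs up to their first disagreement are familiar from cryptographic proofs [14].

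## 4 Discussion and Limitations

When only anchors can be verified, branching from the student's own prefixes reduces the cost of a $\kappa$-fold shorter trace from exponential to cubic, under the conditions of Theorem 2. No learner improves on the cube by more than logarithmic factors.

Hidden progress is essential for the lower bounds. They do not apply to a learner that reads the position or tests two non-anchor positions for equality, such as a tabular policy indexed by position. Like the formal results of [1], ours concern one problem instance and a symmetric nearest-neighbor student, and we make no claim that the exponent describes trained language models. We have not optimized the logarithms. It remains open whether they can be removed, and how the exponent changes for other student dynamics.

## Appendix A: Proofs for Section 2.2

Section A.1 sets up common tools and Section A.2 proves Lemma 1. Section A.3 contains the main technical lemma. Sections A.4 and A.5 prove the two theorems.

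### A.1 Preliminaries

Let $(S_t)$ be a symmetric walk from $0$. We use Hoeffding's maximal inequality:

$$\mathbb P\big(\max_{j\le t}S_j\ge a\big)\le e^{-a^2/(2t)}\qquad(a>0).\tag{1}$$

Throughout, $\Lambda=\lceil20\log K\rceil$ and $R=6\Lambda$.

**Crossings.** In a trace, the *crossing* of gap $i$ runs from the last visit to $x_i$ before the first visit to $x_{i+1}$, up to that first visit. Its interior nodes lie strictly inside the gap, so it is a single downward path of the forest. Crossings of different gaps have no edge in common. In particular, success requires at least $K$ queries.

**Cells.** Let $u$ be a node not at an anchor, and let $d(u)$ be the distance from $X_u$ to the nearest anchor. The *cell* of $u$ consists of $u$ and every descendant $v$ such that no node on the path from $u$ to $v$, except possibly $v$, is at an anchor. Cells of nodes in different gaps are disjoint. If $u'$ is a non-anchor node in the cell of $u$, then the cell of $u'$ is contained in that of $u$.

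For $v$ in the cell of $u$, let $\operatorname{cost}(u,v)$ be the number of nodes of that cell created after $u$, up to and including $v$.

**Restricting a learner to a cell.** Fix $q$, and suppose that query $q$ creates a non-anchor node $u$. We may draw the signs from two independent sequences. The first serves the later queries that add a node to the cell of $u$, and the second serves all other queries. Condition on the second sequence and on the learner's internal randomness. This fixes $X_u$.

A node outside the cell either does not descend from $u$, or descends from a node of the cell whose anchor position has been announced. Thus all answers outside the cell can be computed from the answers inside it. The learner becomes a *deterministic* algorithm that grows a tree from $u$ with fresh signs and sees only the answers at the nodes of that tree. On answer sequences that cannot occur, we let it stop.

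**Lemma 2.** *Let a learner make at most $Q$ queries, and let $\lambda>0$. With probability at least $1-2Q^2e^{-\lambda}$, the following holds for every non-anchor node $u$. If the cell of $u$ contains a node $v$ with $|X_v-X_u|\ge d(u)$, then the earliest such node lies more than $d(u)^2/(2\lambda)$ edges below $u$.*

**Proof.** Restrict the learner to the cell of the node created by query $q$. Every answer before the earliest such $v$ is $\bot$. So $v$ belongs to the fixed tree, with at most $Q$ edges, that the algorithm grows when all its answers are $\bot$. By (1), each node of this tree at depth at most $d(u)^2/(2\lambda)$ has absolute displacement at least $d(u)$ with probability at most $2e^{-\lambda}$. Take a union bound over these nodes and over $q$. ∎

### A.2 Proof of Lemma 1

(a) Consider a query that extends a node at $x_i$, where $i<T$. Its edge begins an unbranched path, which we follow until it next meets an anchor. The learner decides to extend this path before each new sign is drawn, so the path is an initial piece of a symmetric walk. By (1), it reaches $x_{i+1}$ within $g_i^2/\kappa$ steps with probability at most $e^{-\kappa/2}$.

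If this happens for none of the $Q$ queries, then every trace is longer than

$$\sum_i g_i^2/\kappa\ \ge\ K^2/(T\kappa)=L .$$

(b) We have already seen that $Q^*\ge K$. The other bound is less than $1$ if $m<2$, so assume $m\ge2$ and choose a gap with $g_i\ge m$.

Its crossing contains a node $u$ at $x_i+\lfloor g_i/2\rfloor$. This node has $d(u)\ge m/3$, and its cell reaches $x_{i+1}$. For $\lambda=m^2/(18M)$, the conclusion of Lemma 2 would give a node more than $M$ edges below $u$, which the cap forbids. The success probability is therefore at most $2Q^2e^{-m^2/(18M)}$, and the bound follows. ∎

### A.3 Fast Progress Away from the Anchors Is Expensive

A *$(b,\Delta)$-sprint from $u$* is a path of at most $b$ edges from $u$ to a node $v$ of its cell with $|X_v-X_u|\ge\Delta$. Its cost is $\operatorname{cost}(u,v)$. In particular, an $(R,R)$-sprint consists of $R$ consecutive equal signs.

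The next lemma says that a cheap sprint requires a still cheaper one nearby. Iterating it will rule out cheap sprints altogether.

**Lemma 3.** *Let $h>0$, and let $b,\Delta,n$ be positive integers with $b$ even and*

$$\Delta^2\ge6b\Lambda,\qquad R\le\Delta\le\frac{h}{1000\Lambda^2},\qquad n\le\min\Big\{K^4,\ \frac{h^4}{10^8\Lambda^5\Delta^2}\Big\}.\tag{2}$$

*Fix $q$, and let $u$ be the node created by query $q$. With probability at least $1-6n^2e^{-\Lambda}$, the following holds. If $d(u)\ge h$ and there is a $(b,\Delta)$-sprint from $u$ of cost $k\le n$, then there is an $(R,R)$-sprint of cost at most $k/2$ from some node $u'$ with $|X_{u'}-X_u|<h$.*

**Proof.** Restrict the learner to the cell of $u$ as in Section A.1, and stop it after $n$ queries. We may assume $d(u)\ge h$. Measure positions and depths from $u$. The answer at a node $v$ is then $f(X_v)$, where $f(y)=\bot$ for $|y|<h$. We call this the *true run*.

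Attach to the $j$-th query its sign $\xi_j$ and an independent uniform variable $U_j\in[0,1]$. We also index these variables by the edge that the query creates. Put

$$H=\frac{h}{\sqrt{8\Lambda}},\qquad W=\frac{h}{240\Lambda^2},\qquad \rho=\frac{2\Delta}{W}.$$

By (2), $\rho\le1/2$ and $H\ge12R$.

**Step 1: Committing paths.** The following bookkeeping depends only on the sequence of queries.

Call a node *shallow* if its depth is at most $b$, and *deep* otherwise. Classify each edge by its lower endpoint. Shallow nodes, including $u$, are *committed* at creation and receive the value $\phi=0$.

When a deep node $v$ is created, let $a$ be its nearest committed ancestor. Call $a=v_0,v_1,\dots,v_t=v$ its *pending path*. If

$$\phi(a)+\sum_{j=1}^t j^{-1/2}\ \ge\ H,$$

commit this whole path. Give its $j$-th edge the weight $w=j^{-1/2}$, and set $\phi(v_j)=\phi(v_{j-1})+j^{-1/2}$. Otherwise commit nothing. The set of committed nodes is always closed under taking ancestors.

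A committed deep edge is *active* if its upper endpoint has $\phi<H/2$. Set $p_e=\rho w_e$ for active edges and $p_e=0$ for the other committed deep edges. Call $e$ *marked* if $U_e<p_e$.

A committed path that contains an active edge raises $\phi$ by more than $H/2$. Since $\sum_{j\le t}j^{-1/2}\le2\sqrt t$, it has at least $H^2/16$ edges. Committed paths are edge-disjoint, so there are at most $16n/H^2$ such paths. The squared weights on each sum to at most $1+\log n\le\Lambda$. Hence, for every sequence of at most $n$ queries,

$$\sum_e p_e^2\ \le\ \frac{16n\rho^2\Lambda}{H^2}\ \le\ \frac{3\cdot10^7\,n\Lambda^6\Delta^2}{h^4}\ \le\ \Lambda.\tag{3}$$

**Step 2: The ghost run.** Define an *offset* $\omega$ on committed nodes. For shallow $v$, let $\omega_v=X_v$. For a committed deep edge $e$ from $y$ to $v$, let

$$\omega_v=\begin{cases}\omega_y+2\xi_e&\text{if $e$ is marked and }\omega_y\xi_e<0,\\ \omega_y&\text{otherwise.}\end{cases}$$

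Offsets at depth $b$ are even. Along a deep path, the offset therefore moves toward $0$ without changing sign, and stays at $0$ once it gets there.

The *ghost position* is $Y_v=X_v-\omega_v$. It vanishes on shallow nodes. On a committed deep edge, its increment $\eta_e$ is $-\xi_e$ in the first case above and $\xi_e$ in the second.

The *ghost run* executes the same algorithm with the same variables $(\xi_j,U_j)$, but with different answers. A new node $v$ is answered $f(Y_v)$ if it is committed at creation, and $\bot$ otherwise. The two runs have the same tree, positions and bookkeeping up to and including the first query on which their answers differ.

In the ghost run we expose randomness lazily. We expose the sign of a shallow edge at creation. We expose $(\xi_e,U_e)$ for a deep edge only when it is committed, proceeding from the top of the committed path. Every decision of the ghost run depends only on exposed variables. Conditionally on these, the unexposed variables therefore keep their original product law.

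**Step 3: Three unlikely events.**

*Event $B_1$: in the ghost run, some pending path has a prefix with $|X_{v_j}-X_{v_0}|>\sqrt{2j\Lambda}$.*

When a node is created, all signs on its pending path are unexposed. There are at most $n$ pending paths, each with at most $n$ nonempty prefixes. By (1), $\mathbb P(B_1)\le2n^2e^{-\Lambda}$.

*Event $B_2$: in the true run, there are a committed deep node $v$ and a sign $\sigma$ such that the active edges of sign $\sigma$ on the path from $u$ to $v$ have total weight at least $W$, but fewer than $\Delta$ of them are marked.*

The true run is independent of the $U_j$. Conditionally on it, the number of marks in question is a sum of independent Bernoulli variables with mean at least $\rho W=2\Delta$. By Chernoff's bound, it is below $\Delta$ with probability at most $e^{-\Delta/4}\le e^{-\Lambda}$. Thus $\mathbb P(B_2)\le2ne^{-\Lambda}$.

*Event $B_3$: the ghost run creates a shallow node $v$ with $|X_v|\ge\Delta$.*

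For a committed deep edge $e$ with upper endpoint $y$, put $\beta_e=p_e\operatorname{sgn}(\omega_y)$, where $\operatorname{sgn}0=0$. This number is determined before $e$ is exposed, and

$$\mathbb P(\eta_e=\pm1\mid\text{earlier exposures})=\tfrac12(1\pm\beta_e).$$

Let $Z=\prod_e(1+\beta_e\eta_e)$, and define $d\tilde{\mathbb P}=Z^{-1}d\mathbb P$. Each factor of $Z^{-1}$ has conditional mean one, so $\tilde{\mathbb P}$ is a probability measure. Under it, each $\eta_e$ and each shallow sign is uniform given the earlier exposures. The successive $\eta_e$ and the successive shallow signs can therefore be generated from two independent sequences of uniform signs.

The ghost answers, and hence the ghost tree, depend only on the first sequence. So under $\tilde{\mathbb P}$, conditionally on that sequence, the position of each shallow node is a sum of at most $b$ independent uniform signs. By (1) and (2),

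$$\tilde{\mathbb P}(B_3)\le2ne^{-\Delta^2/(2b)}\le2ne^{-3\Lambda}.$$

Under $\tilde{\mathbb P}$, each factor $(1+\beta_e\eta_e)^2/(1+\beta_e^2)$ has conditional mean one. By (3), $\prod_e(1+\beta_e^2)\le e^\Lambda$ always holds, so $\tilde{\mathbb E}Z^2\le e^\Lambda$. The Cauchy–Schwarz inequality gives

$$\mathbb P(B_3)=\tilde{\mathbb E}[Z\mathbf 1_{B_3}]\le\sqrt{2n}\,e^{-\Lambda}.$$

The three probabilities sum to at most $6n^2e^{-\Lambda}$. Assume from now on that none of these events occurs.

**Step 4: A sprint forces the runs to disagree.** Suppose the true run has a $(b,\Delta)$-sprint from $u$. It suffices to treat the one of smallest cost $k$.

If the first $k-1$ answers agreed, the ghost run would create the same sprint, and $B_3$ would occur. So the first disagreement occurs at a node $v$ with $\operatorname{cost}(u,v)<k$. Consider the common tree at that moment. By the minimality of $k$, all its shallow nodes have $|X|<\Delta<h$. Both runs answer $\bot$ at those nodes, so $v$ is deep.

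Since $B_1$ fails and $\sqrt j\le\sum_{i\le j}i^{-1/2}$, induction over the committed paths gives

$$|X_y|<\Delta+\sqrt{2\Lambda}\,\phi(y)\qquad\text{for every committed }y.\tag{4}$$

If $v$ were not committed, the same estimate along its pending path would give

$$|X_v|<\Delta+\sqrt{2\Lambda}\,H=\Delta+h/2\le h,$$

and both answers would be $\bot$. Therefore $v$ is committed at creation, and $\phi(v)\ge H$. The answers differ, so $\omega_v\ne0$.

Let $\sigma=-\operatorname{sgn}(\omega_v)$. Along the deep part of the path to $v$, the offset starts with absolute value below $\Delta$ and never vanishes. Each marked edge of sign $\sigma$ lowers its absolute value by $2$, so there are fewer than $\Delta$ such edges. Since $B_2$ fails,

$$\text{the active edges of sign $\sigma$ on the path to $v$ have total weight less than }W.\tag{5}$$

**Step 5: Finding a cheaper sprint.** The active edges on the path to $v$ form one consecutive stretch of total weight at least $H/2$. Starting at the top, split it into groups $G_1,\dots,G_r$ of $R$ edges each and a remainder of fewer than $R$ edges. Each group and the remainder have weight at most $R$.

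Along a path, an edge of weight $t^{-1/2}$ is followed by an edge of weight $(t+1)^{-1/2}$ or $1$. Hence every edge of $G_{l+1}$ has at least $(2R)^{-1/2}$ times the weight of any edge of $G_l$. In particular, its weight is at least $w(G_l)/(R\sqrt{2R})$, where $w(G_l)$ is the total weight of $G_l$.

Suppose at most one group has no edge of sign $\sigma$. Sum the last bound over the groups $G_{l+1}$ that contain such an edge. The sum accounts for the whole stretch except the remainder, $G_r$, and at most one other group. So the edges of sign $\sigma$ have total weight at least

$$\frac{H/2-3R}{R\sqrt{2R}}\ \ge\ \frac{H}{4R\sqrt{2R}}\ =\ \frac{h}{24\sqrt{96}\,\Lambda^2}\ \ge\ W,$$

contradicting (5).

Thus two groups consist entirely of edges of sign $-\sigma$. Both are $(R,R)$-sprints. Their starting nodes have $\phi<H/2$, so by (4) they satisfy $|X|<h$. The lower sprint starts no earlier than the upper one ends, and their cells lie in the cell of $u$. Their costs therefore count disjoint sets of nodes, and sum to at most $\operatorname{cost}(u,v)<k$. One of the two has cost at most $k/2$. ∎

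### A.4 Proof of Theorem 1

Let a learner succeed with probability at least $1/2$ using at most $Q$ queries. Since $(1+\kappa)^3K^2/T\le8K^5$, we may assume $Q\le K^5$.

**Case 1: $\kappa<2\cdot10^6\Lambda^4$.** Lemma 2 with $\lambda=\Lambda$ fails with probability at most $2K^{-10}<1/2$. Fix a successful outcome on which it holds.

For each gap with $g_i\ge2$, the crossing contains a node $u$ at $x_i+\lfloor g_i/2\rfloor$. This node has $d(u)\ge g_i/3$, and its cell reaches $x_{i+1}$. By Lemma 2, the cell accounts for more than $g_i^2/(18\Lambda)$ queries. These cells are disjoint, and the number of gaps with $g_i=1$ is at most $K\le Q$. Therefore

$$K^2/T\le\sum_ig_i^2\le19\Lambda Q.$$

Since $(1+\kappa)^3\le C\Lambda^{12}$, the theorem follows in this case.

**Case 2: $\kappa\ge2\cdot10^6\Lambda^4$.** Set

$$\ell=\lceil L/K\rceil,\quad \Delta=96\Lambda\ell,\quad b=16\Delta\ell,\quad h=\frac{m}{8\Lambda},\quad n=\Big\lfloor\frac{h^4}{10^8\Lambda^5\Delta^2}\Big\rfloor.$$

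Then $\Delta^2=6b\Lambda$ and

$$R\le\Delta\le\frac{192\Lambda m}{\kappa}\le\frac{h}{1000\Lambda^2}.$$

It follows that $1\le n\le K^4$. So (2) holds for the pair $(b,\Delta)$. It also holds for the pair $(R,R)$ with the same $h$ and $n$.

Apply Lemma 3 to both pairs and to every $q\le Q$. The total failure probability is at most $12Qn^2e^{-\Lambda}\le12K^{-7}<1/2$. Fix a successful outcome on which all these conclusions hold.

*Claim: every $(b,\Delta)$-sprint from a node $u$ with $d(u)\ge m/8$ costs more than $n$.*

Suppose not, and note that $m/8=\Lambda h$. Apply Lemma 3 once with $(b,\Delta)$ and then repeatedly with $(R,R)$. For $j=1,\dots,\Lambda$, this gives an $(R,R)$-sprint of cost at most $n/2^j$ from a node at distance more than $(\Lambda-j)h$ from the anchors. But $n\le K^4<2^\Lambda$, and every sprint costs at least $1$. This proves the claim.

We now count sprints in the successful trace. Call gap $i$ *wide* if $g_i\ge m/2$. The wide gaps have total width at least $K/2$. In each wide gap, consider the levels

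$$y_j=x_i+\lceil g_i/4\rceil+j\Delta,\qquad 0\le j\le\lceil g_i/(4\Delta)\rceil.$$

Since $1+\Delta\le g_i/4$, they lie in $[x_i+g_i/4,\ x_i+3g_i/4]$. Each is thus at distance at least $m/8$ from the anchors.

Let $u_j$ be the first node of the crossing at level $y_j$, and call the path from $u_j$ to $u_{j+1}$ a *leg*. There are at least $K/(8\Delta)$ legs in total. They are disjoint parts of the trace, so at most $L/b\le K/(16\Delta)$ of them have more than $b$ edges. At least $K/(16\Delta)$ legs are therefore $(b,\Delta)$-sprints, and by the claim each costs at least $n+1$.

No query is counted for two legs. Within one gap, the legs count queries made in disjoint time intervals. In different gaps, they count nodes of disjoint cells. Hence

$$Q\ \ge\ \frac{K}{16\Delta}\cdot\frac{h^4}{10^8\Lambda^5\Delta^2}\ \ge\ \frac{Km\kappa^3}{C\Lambda^{12}}\ =\ \frac{K^2}{T}\cdot\frac{\kappa^3}{C\Lambda^{12}}.$$

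As $\kappa\ge1$, this completes the proof. ∎

### A.5 Proof of Theorem 2

Fix a gap and write $z(v)=x_{i+1}-X_v$. The assumptions give $1\le s\le g\le D\le g^2$.

**Length.** Each acceptance lowers $\hat z\in[1,g]$ by at least $3s/8$, so there are at most $3g/s$ acceptances. Every proposed path thus ends at depth at most

$$(3g/s+1)s^2\le4gs\le \frac{gL}{2K}.$$

The recorded paths have total length at most $L/2$. All nodes have depth at most $L/2+D\le M$, so the cap is respected.

**Accuracy.** The reflection principle [15, Section III.7] gives

$$F(z)-F(z+1)=\mathbb P(S_D\in\{z,z+1\}).$$

We also use the bound $\binom Dj\ge(2D)^{-1/2}e^{D\,\mathrm{Ent}(j/D)}$, where $\mathrm{Ent}$ is the binary entropy [16, Lemma 17.5.1]. Since $\log2-\mathrm{Ent}(p)\le(2p-1)^2$, it implies $\mathbb P(S_D=k)\ge(2D)^{-1/2}e^{-k^2/D}$ whenever $|k|\le D$ and $k\equiv D\pmod 2$. Therefore

$$F(z)-F(z+1)\ge\mu\qquad(1\le z<g).\tag{6}$$

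An evaluated node $v$ has $z(v)\ge1$. By Hoeffding's inequality, its observed fraction $\hat F$ is within $\mu s/32$ of $F(z(v))$, except with probability $2e^{-\Lambda}$. In that case $\max\{\hat F,F(g)\}$ is within $\mu s/32$ of $F(\min\{z(v),g\})$. Replacing $\hat F$ by this maximum does not change $\hat z(v)$, so (6) yields

$$\big|\hat z(v)-\min\{z(v),g\}\big|\le s/16.\tag{7}$$

**Progress.** Suppose (7) holds for all evaluations. Every accepted node has $\hat z\le g-3s/8$, and so has $z<g$. The current node $u$ therefore always satisfies $|\hat z(u)-z(u)|\le s/16$.

If a proposal moves right by at least $s/2$, then it either finishes the gap or satisfies

$$\hat z(v)\le z(u)-s/2+s/16\le\hat z(u)-3s/8,$$

in which case it is accepted. Since $\mathbb E S_{s^2}^4\le3s^4$, the Paley–Zygmund inequality and symmetry give $\mathbb P(S_{s^2}\ge s/2)\ge3/32$. The probability that $11\Lambda$ proposals from one node all lack this property is at most $(29/32)^{11\Lambda}\le e^{-\Lambda}$.

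Each gap has at most $4g/s$ current nodes and at most $44\Lambda g/s$ proposals. Summing over the gaps, the failure probability is at most $(4K+88\Lambda K)e^{-\Lambda}\le1/K$.

**Cost.** We have $\mu s\le1$ and $g^2/D\le1+3g^2/M$. One proposal and its evaluation therefore use at most

$$s^2+ND\ \le\ C\Lambda\,\frac{g^4}{s^2}\,e^{6g^2/M}$$

queries. The whole gap uses at most $C\Lambda^2g^2(g/s)^3e^{6g^2/M}$ queries. Finally, $g/s\le1+16gK/L\le1+16c\kappa$, while $g\le cm$ and $\sum_ig_i^2\le cK^2/T$. Summing over the gaps gives the stated bound. The last assertion of the theorem follows by combining this bound with Theorem 1. ∎
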